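\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\hp}{\mathsf{p}}
\newcommand{\hq}{\mathsf{q}}
\newcommand{\hr}{\mathsf{r}}
\newcommand{\hs}{\mathsf{s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

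\title{When do sensitivity indices in metric spaces detect dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity indices for outputs in a metric space are built from balls, lenses or diametral balls spanned by two independent copies of the output. We study what a zero or a small value of such an index says about the input. The lens index vanishes only under independence for every finite-dimensional law on any complete separable metric space, and so does the diametral index for every law on a Riemannian manifold. On a Hilbert space, each of them has this property for all laws if and only if the dimension is finite. In infinite dimension, an input that can be read off the output may have lens index zero. Quantitatively, on a doubling space the ball index dominates a power of the Wasserstein measure of dependence, uniformly over all codes, and the best exponent is exponential in the dimension. The lens index, with ties shared evenly, also admits a uniform lower bound. The diametral index admits none: in a fixed Euclidean space it can tend to zero while the Sobol index stays above $0.99$.
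\end{abstract}

\section{Introduction}

Many computer codes return a field, a matrix or a subspace. Global sensitivity analysis ranks the random inputs of such a code and discards those with a small index. This is justified only if a small index forces the input to have a small effect on the output.

Sobol indices \cite{Sobol} and their vectorial version \cite{GJKL} measure the effect on the mean. For a real output, the Cram\'er--von Mises index \cite{GKL}, which is also the dependence coefficient of \cite{DSS,Chatterjee}, measures the effect on the whole distribution. It equals $0$ exactly under independence and $1$ exactly when the inputs considered determine the output.

Fraiman, Gamboa and Moreno \cite{FGM} carried this index to Riemannian manifolds, using the ball whose diameter joins two independent copies of the output. They link its vanishing to independence on compact manifolds, under regularity assumptions on the law that include a density. Gamboa, Klein, Lagnoux and Moreno \cite{GKLM} then defined indices on any separable metric space, from test functions parameterized by $m$ copies of the output. We call these copies \emph{anchors}. They gave an asymptotically normal estimator costing $2N$ runs, and they used three families of test sets: diametral balls on manifolds, ordinary balls in $L^2$, and lenses on a Stiefel manifold. Whether a zero index implies independence is not settled there.

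The question meets two obstacles. First, the anchors follow the output law, which is typically singular, since a few scalar inputs are mapped into a large space. Hence it is not enough to know that all the test sets of the ambient space determine measures. Second, the size of a lens or of a diametral ball is dictated by its anchors. No radius can be varied freely, and the anchors lie on the boundary of the set.

Much is known about ordinary balls. They determine measures when a covering theorem is available \cite{Heinonen} and in separable Banach spaces \cite{PT}, but Davies \cite{Davies} built a compact metric space in which they do not. See \cite{vanDelft} for recent characterizations and \cite{Pan,Wang} for statistical uses. In Hilbert space, balls centered in the support suffice, by the positivity arguments of \cite{Lyons,ZGD}. Lenses have been studied mainly as a notion of depth \cite{LM,CFGM}. We know of no earlier determination theorem for lenses or diametral balls anchored in a singular law, nor of lower bounds for these indices that hold uniformly over all laws on a doubling space.

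We answer the question for the three families. Our first result is a combinatorial criterion, valid for any number of anchors. It shows that the lens index characterizes independence for every finite-dimensional law, and that the diametral index does so for every law on a manifold. Our second result shows that finite dimension is needed, even in Hilbert space. We construct two mutually singular laws that agree on almost all the lenses they span, on a compact set whose metric entropy exceeds that of a finite-dimensional set by at most a $\log\log$ factor. Davies' example cannot serve here, because balls do separate these two laws. Finally, we compare each index with the Wasserstein measure of dependence of \cite{Wiesel,BFPS}. The ball index and a tie-corrected lens index control it uniformly over all codes, whereas the diametral index does not.

Section \ref{sec:setting} fixes the notation and treats finite-dimensional outputs. Section \ref{sec:hilbert} deals with Hilbert spaces, and Section \ref{sec:quant} contains the quantitative results. Two remaining questions are stated in Section \ref{sec:concl}.

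\section{General setting}\label{sec:setting}

\subsection{The ball, lens and diametral indices}

Let $(\X,d)$ be a complete separable metric space and let $B(x,r)$ be the closed ball with center $x$ and radius $r$. The output is $Z=f(X_1,\dots,X_p)\in\X$, with independent inputs. Its law $P$ is assumed not to be a Dirac mass. For $\uu\subset\{1,\dots,p\}$, let $\mu$ be the conditional law of $Z$ given $X_\uu=(X_i)_{i\in\uu}$. It is a random measure with mean $P$. We write $\sigma(\phi)$ for $\int\phi\,d\sigma$.

Given jointly measurable test functions $T_a:\X\to[0,1]$, $a\in\X^m$, the index of \cite{GKLM} is
\begin{equation}\label{eq:index}
S^\uu=\frac{\Num}{\int\Var(T_a(Z))\,dP^{\otimes m}(a)},
\qquad
\Num=\int\E\big[(\mu-P)(T_a)^2\big]\,dP^{\otimes m}(a).
\end{equation}
Note that $S^\uu\geq\Num$.

\paragraph{Three examples} In each of them $m=2$ and $T_{a,b}$ is the indicator of a set.
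\begin{enumerate}
\item The ball $B(a,d(a,b))$ gives the \emph{ball index} $S^\uu_{\rm ball}$.
\item The lens $L(a,b)=B(a,d(a,b))\cap B(b,d(a,b))$ gives the \emph{lens index} $S^\uu_{\rm lens}$.
\item On a Hilbert space or a smooth Riemannian manifold, the ball $\widetilde B(a,b)$ of radius $d(a,b)/2$ around the midpoint of $a$ and $b$ gives the \emph{diametral index} $S^\uu_{\rm diam}$. Any measurable convention may be used when the midpoint is not unique.
\end{enumerate}

\subsection{A criterion for finite-dimensional outputs}

\begin{definition}
The law $P$ is \emph{finite-dimensional} if
\[
\liminf_{r\to0}\frac{\log P(B(x,r))}{\log r}<\infty\qquad\text{for $P$-almost every $x$.}
\]
\end{definition}

\begin{rmk}\label{rmk:dim}
Suppose that, for every $n$, a Borel set can be covered by $C2^{ns}$ sets of diameter at most $2^{-n}$. Then its points $x$ with $P(B(x,2^{-n}))<2^{-n(s+1)}$ have total mass at most $C2^{-n}$. By the Borel--Cantelli lemma, a law carried by countably many such Borel sets is finite-dimensional. This covers every law on $\R^k$ or on a manifold. It also covers the output of every locally H\"older code $f:\R^p\to\X$, whatever $\X$ is.
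\end{rmk}

\begin{definition}
The family $(T_a)_{a\in\X^m}$, $m\geq1$, is a \emph{local Ramsey family} if for every point of $\X$ there are a neighborhood $U$ and an integer $q>m$ with the following two properties.
\begin{itemize}
\item[(L)] For $a\in U^m$, the function $T_a$ vanishes outside $B(a_1,q\diam\{a_1,\dots,a_m\})$.
\item[(R)] For any $z_1,\dots,z_q\in U$, distinct or not, there are distinct indices $i_0,\dots,i_m$ such that $T_{z_{i_1},\dots,z_{i_m}}(z_{i_0})\geq1/q$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:finite}
Let $(T_a)$ be a local Ramsey family and let $P$ be finite-dimensional. Then the denominator in \eqref{eq:index} is positive. Moreover, $S^\uu=0$ if and only if $Z$ is independent of $X_\uu$, and $S^\uu=1$ if and only if $Z$ is almost surely a function of $X_\uu$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $h\in L^\infty(P)$ satisfy $P(hT_a)=0$ for $P^{\otimes m}$-almost every $a$. We show that $h=0$.

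We first differentiate along doubling balls, as is usual for non-doubling measures \cite{Tolsa}. Given positive integers $K$ and $A$, call $r\leq1$ \emph{good at $x$} if $0<P(B(x,5Kr))\leq AP(B(x,r))$. Let $Mg(x)$ be the supremum of $P(B(x,r))^{-1}\int_{B(x,Kr)}|g|\,dP$ over the good radii. Any family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover its union \cite[Theorem 1.2]{Heinonen}. Applied to the balls $B(x,Kr)$, this shows that $\{Mg>t\}$ has outer measure at most $A\|g\|_1/t$.

If $h_0$ is bounded and continuous, the upper limit of
\begin{equation}\label{eq:diff}
\frac1{P(B(x,r))}\int_{B(x,Kr)}|h-h(x)|\,dP
\end{equation}
along good radii $r\to0$ is at most $M(h-h_0)(x)+A|h-h_0|(x)$. Such functions are dense in $L^1(P)$. Hence, for almost every $x$ and all $K,A$, the quantity \eqref{eq:diff} tends to $0$ along good radii. If $x$ is in the support and no small radius is good, iteration gives $P(B(x,r))=O(r^{\log A/\log(5K)})$. Since $P$ is finite-dimensional, this is impossible for large $A$. So for almost every $x$ and every $K$, the lower limit of \eqref{eq:diff} as $r\to0$ is zero.

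Fix such an $x$, with its $U$ and $q$, and let $B=B(x,r)\subset U$. Apply (R) to $q$ independent points of law $P(\cdot\,|B)$ and take expectations. As there are at most $q^{m+1}$ choices of indices,
\[
\int_{B^m}P(T_a)\,dP^{\otimes m}(a)\geq q^{-m-2}P(B)^{m+1}.
\]
For $a\in B^m$, (L) shows that $T_a$ vanishes outside $B(x,Kr)$, where $K=2q+1$. For almost every such $a$,
\[
|h(x)|\,P(T_a)=|P((h-h(x))T_a)|\leq\int_{B(x,Kr)}|h-h(x)|\,dP.
\]
Integrating over $B^m$, we find that $q^{-m-2}|h(x)|$ is at most \eqref{eq:diff}. Thus $h(x)=0$.

By the Hahn--Banach theorem, the functions $T_a$ span a dense subspace of $L^1(P)$ whenever $a$ ranges over a set of full measure. Each of the almost sure identities
\[
\phi(Z)=P(\phi),\qquad \E[\phi(Z)|X_\uu]=P(\phi),\qquad \E[\phi(Z)|X_\uu]=\phi(Z)
\]
defines a closed subspace of functions $\phi\in L^1(P)$. So if one of them holds for almost every $T_a$, it holds for every $\phi$. This proves the positivity of the denominator and the two direct implications. The converse implications are immediate.
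\end{proof}

\subsection{Metric spaces and manifolds}

\begin{corollary}\label{cor:finite}
The conclusions of Theorem \ref{th:finite} hold for the ball and lens indices whenever $P$ is finite-dimensional. They hold for the diametral index for every law on a Riemannian manifold.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
The three test sets lie in $B(a,d(a,b))$, which gives (L). If $ab$ is a longest side of the triangle $abx$, then $x\in L(a,b)\subset B(a,d(a,b))$. So balls and lenses satisfy (R) with $q=3$.

For diametral balls we use the fact that large sets contain almost flat triangles (compare \cite{EF}). Fix a small $\eta>0$ and normal coordinates at the given point. Choose a geodesically convex neighborhood $U$ so small that $d$ is within a factor $1+\eta$ of the Euclidean distance, and that the direction of a minimizing geodesic in $U$ varies by at most $\eta$. The latter is possible because the Christoffel symbols are locally bounded.

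If two of the points $z_i$ coincide, (R) follows from $a\in\widetilde B(a,b)$. Otherwise, split the unit sphere into finitely many sets of diameter at most $\eta$, and color the pair $i<j$ by the set containing the direction of $z_j-z_i$. For large $q$, Ramsey's theorem gives a monochromatic triple $i<j<l$. Put $a=z_i$, $x=z_j$, $b=z_l$ and $\ell=d(a,b)$. By symmetry, assume that $s=d(a,x)\leq d(x,b)$.

For small $\eta$ we have $s\leq3\ell/5$. Let $y$ be the point at distance $s$ from $a$ on the geodesic from $a$ to $b$. The vectors $x-a$ and $y-a$ have lengths $(1+O(\eta))s$ and their directions differ by $O(\eta)$. Hence $d(x,y)\leq s/4$ for small $\eta$. The distance from $x$ to the midpoint is then at most $s/4+|\ell/2-s|\leq\ell/2$, that is, $x\in\widetilde B(a,b)$.
\end{proof}

The case of ordinary balls is classical in substance. For lenses, the corollary covers the Stiefel manifold application of \cite{GKLM} with no assumption on the code. For diametral balls, it removes the assumptions of \cite{FGM} on the law, together with compactness.

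\section{Hilbert spaces}\label{sec:hilbert}

\subsection{Singular laws that agree on their lenses}

\begin{theorem}\label{th:hilbert}
Let $\X$ be an infinite-dimensional separable Hilbert space. There are a Borel set $\Omega\subset\X$ and two mutually singular non-atomic probability measures $P_+$ and $P_-$ on $\Omega$ such that
\[
P_+(L(a,b))=P_-(L(a,b))\qquad\text{for all }a,b\in\Omega .
\]
For small $r$, the set $\Omega$ can be covered by $r^{-C\log\log(1/r)}$ balls of radius $r$. Moreover, there is a code $Z=f(X_1,X_2)\in\Omega$ such that $X_1$ is a fair sign, $X_1$ is almost surely a function of $Z$, and $S^{\{1\}}_{\rm lens}=0$, with a positive denominator.
\end{theorem}

As in \cite{Davies}, a small mass of the opposite sign is shared by many cells. Unlike there, this mass is placed inside clusters of total mass zero, which can be arranged in a Hilbert space. An arbitrarily small perturbation of the distances then decides which half of a cluster falls in which lens. Each cluster is a reduced copy of the whole space.

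\begin{proof}[Proof of Theorem \ref{th:hilbert}]
\emph{Step 1: cells and hubs.} Take two trees, with roots $+$ and $-$ at level $0$, in which every node of level $k-1$ has $N_k=16k^2$ children. Write $|v|$ for the level of $v$. A node $v$ of level $k$ has weight $w(v)=\pm(N_1\cdots N_k)^{-1}$, with the sign of its root. Let $\mathcal B$ be the compact set of infinite branches. Let $\sigma_0$ be the non-atomic signed measure on $\mathcal B$ that gives mass $w(v)$ to the branches through $v$.

Attach to every node $v$ two \emph{hubs} $\hr_v,\hs_v$ and, if $|v|\geq1$, two more hubs $\hp_v,\hq_v$. A hub $\hh$ attached to $v$ is a pair of new points $\hh^+,\hh^-$ with masses $w_\hh$ and $-w_\hh$, where $w_\hh$ is the weight of a child of $v$. Every hub has total mass zero, and
\begin{equation}\label{eq:subcritical}
\sum_\hh|w_\hh|\leq8\sum_{k\geq1}N_k^{-1}<1 .
\end{equation}
Let $Y$ be the union of $\mathcal B$ and of all hubs. The \emph{cell} $[v]\subset Y$ consists of the branches through $v$ and of the hubs attached to $v$ or to its descendants. Its mass is $w(v)$. For a node $u$, set
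\[
H_u=\hr_u\cup\hs_u\cup\bigcup_{v\text{ child of }u}(\hp_v\cup\hq_v).
\]
Every hub lies in exactly one $H_u$, and we say that it has \emph{order} $|u|+2$.

For $k\geq2$, let $G_k\subset Y\times Y$ be the graph, with loops, that joins two points in each of the following cases:
\begin{itemize}
\item they lie in the same hub, or in the same cell of level $k$;
\item one lies in $\hp_v\cup\hq_v$ with $|v|=k-1$, and the other in the cell of a child of $v$;
\item they lie in the same $H_u$, with $|u|=k-2$ or $|u|=k-1$.
\end{itemize}
Then $G_{k+1}\subset G_k$. A hub of order $k$ has no outside neighbor in $G_j$ when $j>k$.

\medskip
\emph{Step 2: from $G_k$ to $G_{k+1}$ in eight rounds.} Fix $k\geq2$. Call \emph{blocks} the cells of level $k$ and the individual points of the hubs of order $k$. The \emph{block graph} has a loop at every block, joins each cell to $\hp_v\cup\hq_v$, where $v$ is its parent, and is complete on each $H_u$ with $|u|=k-2$. Viewed as a graph on $Y$, its union with $G_{k+1}$ is $G_k$.

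We delete its edges according to the table below. There, $u$ has level $k-2$, $v$ is a child of $u$, $c$ is the cell of a child of $v$, and $C$ is the union of the $N_k$ such cells. We abbreviate $\hp_v,\hq_v,\hr_u,\hs_u$ to $\hp,\hq,\hr,\hs$, and a hub without a sign stands for both of its points. Each round is carried out for all $u,v,c$ at once. The last column lists the common neighbors of the two ends of the edge, just before the round.
\[
\begin{array}{c|l|l}
\text{round}&\text{deleted edges}&\text{common neighbors}\\ \hline
1&\hp\hr,\ \hq\hs^+,\ \hr^-\hs^-,\ \text{and edges between hubs}&H_u\\
 &\text{attached to different children of }u&\\
2&\hp^+\hq^+&C,\ \hp,\ \hq,\ \hs^-\\
3&c\,\hp^+&c,\ \hp,\ \hq^-\\
4&c\,\hp^-,\ c\,\hq,\ \text{and the loop at }c&c,\ \hp^-,\ \hq\\
5&\hq^-\hs^-&\hp,\ \hq,\ \hr^+,\ \hs^-\\
6&\hq^+\hs^-&\hp^-,\ \hq^+,\ \hr^+,\ \hs^-\\
7&\hp^-\hq^-,\ \hr^+\hs^+&\text{the two hubs involved}\\
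8&\hp\hs,\ \hq\hr&\text{the two hubs involved}\\
 &\hp^\pm\hq^\mp,\ \hr^\pm\hs^\mp&\text{the two ends}
\end{array}
\]
The sets $c,\hp^+,\hq^+$ have mass $w(v)/N_k$, and the sets $C,\hr^+,\hs^+$ have mass $w(v)$. Hence every entry of the last column has mass zero. After round 8, only edges inside hubs remain.

Let $G_{k,i}$ be the union of $G_{k+1}$ and of the block graph just before round $i$. Thus $G_{k,1}=G_k$, and we put $G_{k,9}=G_{k+1}$. We claim that
\begin{equation}\label{eq:neutral}
\text{if }(a,b)\in G_{k,i}\setminus G_{k,i+1},\text{ the common neighbors of $a$ and $b$ in $G_{k,i}$ have total mass }0.
\end{equation}
We must check that adding $G_{k+1}$ does not change the masses in the table. For $i\leq4$ the cells still have their loops, so the additional neighbors of $a$ or $b$ lie in hubs of order $k+1$. The two points of such a hub have the same neighbors, both in the block graph and in $G_{k,i}$. These hubs therefore contribute zero in either graph. For $i\geq5$, the points $a$ and $b$ lie in hubs of order $k$ and gain no neighbor. This proves \eqref{eq:neutral}.

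\medskip
\emph{Step 3: the space and its lenses.} Let $\rho=1-10^{-4}$, and let $0<\eta_k\leq\rho^k/7$ be numbers to be chosen in Step 4. Put
\[
\kappa=\sum_{k\geq2}\Big(\rho^k\ind_{G_k}+\eta_k\sum_{i=2}^8\ind_{G_{k,i}}\Big),
\qquad
\kappa_*=\sum_{k\geq2}(\rho^k+7\eta_k)\leq\Delta:=\frac2{1-\rho}.
\]
Let $\Omega$ be the set of words $\hh_1\cdots\hh_n\omega$, where $n\geq0$, the $\hh_i$ are hubs and $\omega\in\mathcal B$. It is the disjoint union of $\mathcal B$ and of the copies $\hh\Omega$. Let $\Omega^\pm$ be the set of words whose first letter belongs to the tree with root $\pm$. Define $\pi:\Omega\to Y$ as the identity on $\mathcal B$ and as the constant $\hh^\pm$ on $\hh\Omega^\pm$.

Let $\sigma$ be equal to $w_{\hh_1}\cdots w_{\hh_n}\sigma_0$ on $\hh_1\cdots\hh_n\mathcal B$. By \eqref{eq:subcritical}, $\sigma$ is a finite signed measure. It is non-atomic, and $\sigma(\Omega^\pm)=\pm1$. Its image under $\pi$ is therefore the mass distribution of Step 1.

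For a hub of order $k$, put $t_\hh=\rho^k/\Delta$. Define $D:\Omega\times\Omega\to[0,\kappa_*]$ recursively by
\[
D(\hh x,\hh y)=t_\hh D(x,y),\qquad
D(x,y)=\kappa_*-\kappa(\pi x,\pi y)\quad\text{if no copy $\hh\Omega$ contains both $x$ and $y$.}
\]
It vanishes exactly on the diagonal. If $\hh$ has order $k$, $x,y\in\hh\Omega$ and $z\notin\hh\Omega$, then
\begin{equation}\label{eq:isolated}
D(x,y)\leq\rho^k<\sum_{j>k}\rho^j\leq D(x,z).
\end{equation}

We show that the set $L_D(a,b)=\{x:\max(D(x,a),D(x,b))\leq D(a,b)\}$ has $\sigma$-mass zero for all $a,b$. This is clear if $a=b$. If $a=\hh a'$ and $b=\hh b'$, then $L_D(a,b)=\hh L_D(a',b')$ by \eqref{eq:isolated}. By induction on the length, we may thus assume that $a\neq b$ lie in no common copy.

If $(\pi a,\pi b)\notin G_2$, then $D(a,b)=\kappa_*$ and $L_D(a,b)=\Omega$, which has mass zero. Otherwise, the decreasing sequence of graphs $G_{k,i}$ has a last member containing $(\pi a,\pi b)$. All the coefficients of $\kappa$ are positive. Using also \eqref{eq:isolated} for the points in the same copy as $a$ or $b$, we see that $L_D(a,b)$ is the preimage under $\pi$ of the common neighbors of $\pi a$ and $\pi b$ in this graph. Its mass is zero by \eqref{eq:neutral}.

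\medskip
\emph{Step 4: embedding in Hilbert space.} We choose the $\eta_k$ so that $K=\kappa_*-D$ is positive semi-definite. Let $\nu$ be a finitely supported signed measure on $\Omega$, and use the same letter for its image on $Y$. Put
\[
\alpha_k=\sum_{|v|=k}\nu[v]^2,\qquad
\beta_k=\sum_{\hh\text{ of order }k}\nu(\hh)^2,\qquad
x_v=\nu(\hp_v\cup\hq_v),\qquad y_v=\nu(\hr_v\cup\hs_v).
\]
Let $m_v=\nu[v]-x_v-y_v$, which is the total $\nu$-mass of the cells of the children of $v$. By the definition of $G_k$,
\[
\nu^{\otimes2}(G_k)=\alpha_k+\sum_{2\leq j<k}\beta_j+\sum_{|u|\in\{k-2,k-1\}}\nu(H_u)^2-\sum_{|v|=k}x_v^2+2\sum_{|v|=k-1}x_vm_v .
\]
The negative term removes the pairs counted both in a cell and in some $H_u$.

We have $\sum_{|v|=k-1}x_v^2\leq2\beta_k$ and $\sum_{|v|=k-1}y_v^2\leq2\beta_{k+1}$. For $k\geq3$, we use $2x_vm_v\geq-\frac14\nu[v]^2-7x_v^2-y_v^2$. For $k=2$, we use $2x_v\nu[v']\geq-\frac14\nu[v']^2-4x_v^2$ for each of the $64$ children $v'$ of $v$. In both cases,
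\[
\nu^{\otimes2}(G_k)\geq\alpha_k-\tfrac14\alpha_{\max(k-1,2)}+\sum_{2\leq j<k}\beta_j-512(\beta_k+\beta_{k+1}).
\]
The constant does not grow with $N_k$, which is the key point. Since $\rho/(1-\rho)-512-512/\rho\geq2$,
\begin{equation}\label{eq:margin}
\sum_{k\geq2}\rho^k\nu^{\otimes2}(G_k)\geq\sum_{k\geq2}\rho^k\big(\tfrac12\alpha_k+2\beta_k\big).
\end{equation}

Let $Q_0(\nu)=\sum_{k\geq2}\rho^k(\frac12\alpha_k+\beta_k)$. Each of $\nu(\Omega^\pm)$ is a finite sum of masses of hubs and of cells of level $2$. So there is $\gamma>0$, independent of $\nu$ and of the $\eta_k$, such that $\frac12Q_0(\nu)\geq\gamma(\nu(\Omega^+)^2+\nu(\Omega^-)^2)$. Set
\[
Q(\nu)=Q_0(\nu)+\gamma\sum_\hh t_\hh\big(\nu(\hh^+)^2+\nu(\hh^-)^2\big).
\]
Each $\nu^{\otimes2}(G_{k,i})$ is a quadratic form in finitely many variables: the masses of the cells of level $k+2$ and of the hub points outside these cells. The square of each variable has a positive coefficient in $Q$. Hence $\sum_{i=2}^8|\nu^{\otimes2}(G_{k,i})|\leq C_kQ(\nu)$ for some constant $C_k>0$. We choose $\eta_k=\min(\rho^k/7,\,2^{-k}/C_k)$.

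Write $K[\nu]=\iint K\,d\nu\,d\nu$. We prove that
\begin{equation}\label{eq:psd}
K[\nu]\geq\gamma\big(\nu(\Omega^+)^2+\nu(\Omega^-)^2\big)
\end{equation}
by induction on the maximal length of a word in the support of $\nu$. Let $\nu_\hh(A)=\nu(\hh A)$. These measures are zero or are supported on shorter words. The definition of $D$ gives
\[
K[\nu]=\iint\kappa\,d\nu\,d\nu+\sum_\hh t_\hh\big(K[\nu_\hh]-\kappa_*\nu(\hh)^2\big).
\]
Now use \eqref{eq:margin}, the bound $t_\hh\kappa_*\leq\rho^k$ for hubs of order $k$, and \eqref{eq:psd} for the $\nu_\hh$. We obtain
\[
K[\nu]\geq Q(\nu)-\sum_{k\geq2}\eta_kC_kQ(\nu)\geq\tfrac12Q(\nu)\geq\tfrac12Q_0(\nu),
\]
which proves \eqref{eq:psd}.

Thus $K$ is a Gram kernel with constant diagonal $\kappa_*$. We may regard $\Omega$ as a subset of a Hilbert space, with $\|x-y\|^2=2D(x,y)$. Then $L(a,b)\cap\Omega=L_D(a,b)$. The embedding is continuous on each of the countably many compact sets $\hh_1\cdots\hh_n\mathcal B$, so $\Omega$ is a Borel set and $\sigma$ is a Borel measure.

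\medskip
\emph{Step 5: covering numbers and the code.} Let $M_k$ be the least number of sets of $D$-diameter at most $\Delta\rho^k$ that cover $\Omega$, so that $M_0=1$. There are $n_k=2\cdot16^k(k!)^2$ cells of level $k$. For $k\geq2$, the preimage of each has $D$-diameter at most $\Delta\rho^k$. Outside these cells lie at most $n_k$ hubs of order $k+1$ and at most $n_j$ hubs of each order $j\leq k$. Therefore
\[
M_k\leq2n_k+\sum_{j=2}^kn_jM_{k-j}\qquad(k\geq2).
\]
Since $M_1\leq M_2<\infty$ and $j!\,(k-j)!\leq k!$, induction gives $M_k\leq C^k(k!)^2$ for a large $C$. This is the stated covering bound. In particular, $\Omega$ is separable and can be placed in $\X$.

Let $P_+$ and $P_-$ be the positive and negative parts of $\sigma$, divided by their common mass. By Step 3, they agree on every lens anchored in $\Omega$. Take a fair sign $X_1$, an independent uniform variable $X_2$, and a Borel map $f$ such that $f(\pm1,X_2)$ has law $P_\pm$. Then $\Num=0$, and $X_1$ is a function of $Z$ because $P_+\perp P_-$. Finally, if $a$ and $b$ are points of $\hh\mathcal B$ coming from different trees, then $L(a,b)\cap\Omega=\hh\Omega$. Such pairs have positive probability and $0<P(\hh\Omega)<1$, so the denominator is positive.
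\end{proof}

\subsection{The three indices compared}

\begin{corollary}\label{cor:hilbert}
Let $\X$ be a separable Hilbert space. The lens index characterizes independence for all codes valued in $\X$ if and only if $\dim\X<\infty$. The same is true of the diametral index.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:hilbert}]
By Corollary \ref{cor:finite} and Theorem \ref{th:hilbert}, only the diametral index in infinite dimension remains. By \cite{Schoenberg}, there is a curve $\Gamma:[-1,1]\to\X$ with $\|\Gamma(s)-\Gamma(t)\|^2=|s-t|^{1/2}$. A point $x$ lies in $\widetilde B(a,b)$ if and only if $\|x-a\|^2+\|x-b\|^2\leq\|a-b\|^2$. The square root is strictly subadditive, so a diametral ball anchored on the curve meets the curve only at its anchors.

Let $Z=\Gamma(X_1\max(X_2,0))$, where $X_1$ is a fair sign and $X_2$ is uniform on $[-1,1]$. Given $X_1$, such a ball has probability $1/2$ if one of its anchors is $\Gamma(0)$, and $0$ otherwise. So $\Num=0$ and the denominator is positive, although $Z$ depends on $X_1$.
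\end{proof}

\begin{rmk}
By a known argument, the ball index characterizes independence in every separable Hilbert space. Indeed, suppose that $\Num=0$. Let $F$ be an event determined by $X_\uu$ and let $\sigma(\phi)=\Cov(\ind_F,\phi(Z))$, so that $\sigma\ll P$. Lemma \ref{lem:radial} below gives $\iint e^{-\|a-x\|^2}d\sigma(x)\,d\sigma(a)=0$. On a separable Hilbert space, this integral is positive for every nonzero finite signed measure \cite{ZGD}. Hence $\sigma=0$.
\end{rmk}

\section{Quantitative bounds}\label{sec:quant}

An estimated index is never exactly zero, so one needs to know what a small value implies. We measure dependence as in \cite{Wiesel,BFPS}, without normalization:
\[
W=\E\big[W_1(\mu,P)\big]=\E\Big[\sup_{\Lip\phi\leq1}(\mu-P)(\phi)\Big].
\]
For $\lambda\geq2$, the space $\X$ is \emph{$\lambda$-doubling} if every ball is covered by at most $\lambda$ balls of half its radius. The number $\log_2\lambda$ plays the role of the dimension.

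Our examples use the graph of Davies \cite{Davies}. For $N\geq2$, it has $N$ mutually adjacent vertices of sign $\epsilon=-1$, each of which carries $N$ leaves of sign $\epsilon=+1$. Let $V$ be the set of its $N^2+N$ vertices, and let $V_g$ consist of $g$ and its neighbors. Then
\begin{equation}\label{eq:davies}
\sum_{g'\in V_g}\epsilon(g')=0\quad\text{for all }g\in V,
\qquad
\frac1{|V|}\sum_{g\in V}\epsilon(g)=\frac{N-1}{N+1}=:q_N .
\end{equation}

\subsection{The ball index}

\begin{lemma}\label{lem:radial}
Let $\Num$ be the numerator of the ball index. For every nonincreasing $g:[0,\infty)\to[0,1]$,
\[
\int\E\big|(\mu-P)\big(g(d(a,\cdot))\big)\big|\,dP(a)\leq3\Num^{1/3}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:radial}]
Draw $a,b_1,\dots,b_n$ independently from $P$, and independently of the inputs. Let $\tilde g(x)$ be the largest value of $g(d(a,b_i))$ among the indices with $d(a,b_i)\geq d(a,x)$, and $0$ if there is none. This function is a combination of the indicators of the balls $B(a,d(a,b_i))$, with nonnegative coefficients of sum at most $1$. Bounding a maximum by a Euclidean norm gives $\E|(\mu-P)(\tilde g)|\leq\sqrt{n\Num}$.

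The function $g(d(a,\cdot))-\tilde g$ is nonnegative. Its expected integral under $P$ is at most $1/(n+1)$. Indeed, a new point $x$ is exchangeable with the $b_i$, and the $n+1$ corresponding gaps sum to at most $1$. The same bound holds under $\mu$, since $\E\mu=P$. The left-hand side is thus at most $\sqrt{n\Num}+2/(n+1)$. Take $n=\lfloor\Num^{-1/3}\rfloor$, or let $n\to\infty$ if $\Num=0$.
\end{proof}

\begin{theorem}\label{th:ball}
If $\X$ is $\lambda$-doubling and has diameter at most $1$, then for every code and every $\uu$,
\[
S^\uu_{\rm ball}\geq(W/4)^{64\lambda^5}.
\]
Conversely, for every $N\geq2$ there is a compact $4N^4$-doubling space of diameter $1$ on which no inequality $S^\uu_{\rm ball}\geq cW^\beta$ with $c>0$ and $\beta<N$ holds for all codes.
\end{theorem}

In the worst case, the exponent is therefore exponential in the dimension $\log_2\lambda$.

\begin{proof}[Proof of Theorem \ref{th:ball}]
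Assume $W>0$. Fix $J\geq1$ and $\tau>0$, and put $r_j=32^{-j-1}$ and $\Lambda=\lambda^4$. For $0\leq j<J$, take a maximal set of points at mutual distances greater than $r_j/2$, and partition $\X$ according to the nearest of these points. This gives at most $\lambda^{5j+7}$ parts of diameter at most $r_j$. Let $G$ be the set of points whose part has mass at least $\tau$ for every $j<J$. Then $P(G^c)\leq\tau\lambda^{5J+3}$.

Let $\mathcal P_j$ be the family of parts of level $j$ that meet $G$. For $A\in\mathcal P_j$, pick $x_A\in A\cap G$ and $a_A\in A$, and set $g_A=\min(1,(2-d(a_A,\cdot)/r_j)_+)$. We choose $a_A$ so that $\E|(\mu-P)(g_A)|$ is at most its average over $A$. Lemma \ref{lem:radial} gives
\[
\sum_{A\in\mathcal P_j}\E|(\mu-P)(g_A)|\leq3\Num^{1/3}/\tau .
\]
At any point, at most $\Lambda$ of these functions are nonzero, because a ball of radius $4r_j$ is covered by $\Lambda$ balls of radius $r_j/4$. Hence $\theta_j=\Lambda^{-1}\sum_{A\in\mathcal P_j}g_A$ satisfies $\theta_j\leq1$ everywhere and $\theta_j\geq1/\Lambda$ on $G$.

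Let $\phi_0$ be $1$-Lipschitz. After subtracting a constant, $|\phi_0|\leq1$. Define
\[
\phi_{j+1}=\phi_j-\Lambda^{-1}\sum_{A\in\mathcal P_j}\phi_j(x_A)g_A
=(1-\theta_j)\phi_j+\Lambda^{-1}\sum_{A\in\mathcal P_j}\big(\phi_j-\phi_j(x_A)\big)g_A .
\]
We claim that, on $G$, the function $\phi_j$ is bounded by $s_j=(1-\frac1{2\Lambda})^j$ and is $s_j/(6r_j)$-Lipschitz. This holds for $j=0$; assume it for $j$. If $g_A(x)>0$, then $d(x,x_A)\leq3r_j$. So the second expression gives $|\phi_{j+1}|\leq(1-\theta_j/2)s_j\leq s_{j+1}$ on $G$. The first expression bounds the Lipschitz constant by $s_j/(6r_j)+2s_j/r_j\leq s_{j+1}/(6r_{j+1})$. The claim follows.

All the coefficients $\phi_j(x_A)$ are bounded by $1$, so $|\phi_J|\leq1+J$ everywhere. The functions $g_A$ do not depend on $\phi_0$. Taking the supremum over $\phi_0$ and then the expectation, we get
\[
W\leq3J\Num^{1/3}/\tau+2e^{-J/(2\Lambda)}+2(1+J)\tau\lambda^{5J+3}.
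\]
Take $J=\lceil2\Lambda\log(4/W)\rceil\leq3\Lambda\log(4/W)$. Letting $\tau\to0$ shows that $\Num\neq0$. With $\tau=\Num^{1/6}$, we obtain $W/2\leq\lambda^{7J}\Num^{1/6}$. Hence $\Num\geq(W/4)^{6+126\Lambda\log\lambda}\geq(W/4)^{64\lambda^5}$.

For the converse, we use Davies' metric with the same graph at every level. Let $\X=\{\pm1\}\times V^{\mathbb N}$. Points of different signs are at distance $1$. If two points have the same sign and their sequences first differ at index $j\geq1$, their distance is $2^{-j}$ when the two letters are adjacent and $2^{-j+1}$ otherwise. The triangle inequality holds: a third point either agrees with one of the two up to index $j$, or is at distance at least $2^{-j}$ from both.

For $j\geq1$, the ball of radius $2^{-j}$ around $(\xi,(g_i))$ fixes the sign and the first $j-1$ letters, and restricts the $j$th letter to $V_{g_j}$. A cylinder fixing the sign and $j+1$ letters has diameter at most $2^{-j-1}$. So $\X$ is $|V|^2$-doubling, and $|V|^2\leq4N^4$.

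Let $X_1$ be a fair sign, let $X_2=(g_i)_{i\geq1}$ be uniform, and set $Z=(X_1\epsilon(g_1)\cdots\epsilon(g_n),X_2)$. Then $P$ is uniform, so the denominator is positive and does not depend on $n$. The density of $\mu-P$ at $(\xi,(g_i))$ is $X_1\xi\epsilon(g_1)\cdots\epsilon(g_n)$. By \eqref{eq:davies}, $\mu-P$ vanishes on every ball of radius at least $2^{-n}$. Smaller balls have $P$-mass at most $|V|^{-n}$ and are drawn with probability at most $|V|^{-n}$. Thus $\Num\leq|V|^{-3n}$, while the test function $\xi/2$ gives $W\geq q_N^n/2$. Letting $n\to\infty$, an inequality with exponent $\beta$ requires $\beta\geq3\log|V|/\log(1/q_N)\geq N$.
\end{proof}

\subsection{The lens index}

Lemma \ref{lem:radial} has no direct analogue for lenses. We rely instead on the fact that every triangle has a longest side. Let $T^*_{a,b}(x)$ be $\ind_{L(a,b)}(x)$ divided by the number of longest sides of the triangle $abx$. Then
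\begin{equation}\label{eq:three}
T^*_{x,y}(z)+T^*_{x,z}(y)+T^*_{y,z}(x)=1 .
\end{equation}
This is a local Ramsey family, and we denote its index by $S^\uu_*$. It equals $S^\uu_{\rm lens}$ as soon as $d(Z_1,Z_2)\neq d(Z_1,Z_3)$ almost surely, for independent copies $Z_i$ of $Z$.

\begin{theorem}\label{th:lens}
If $\X$ is $\lambda$-doubling and has diameter at most $1$, then for every code and every $\uu$,
\[
S^\uu_*\geq\exp\big(-CW^{-C}\big),
\]
where $C$ depends only on $\lambda$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:lens}]
Assume $W>0$ and put $s=\log_2\lambda$. The positive constants $c,C$ depend only on $\lambda$. A ball of radius $R$ is covered by $C(R/r)^s$ balls of radius $r\leq R$.

\medskip
\emph{Step 1: reduction to one signed measure.} Normalizing bump functions on a net gives a partition of unity $(\chi_j)$ with at most $CW^{-s}$ members, each $C/W$-Lipschitz and supported on a set of diameter at most $W/4$. A $1$-Lipschitz function bounded by $1$ is within $W/4$ of a combination of the $\chi_j$ with coefficients in $[-1,1]$. Hence $W\leq W/2+\sum_j\E|(\mu-P)(\chi_j)|$.

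Let $\chi$ give the largest term. Let $F$ be the event $\{(\mu-P)(\chi)>0\}$, and put $\sigma=\E[\ind_F(\mu-P)]$. Then $\sigma=hP$, where $h(Z)=\mathbb P(F|Z)-\mathbb P(F)$, so $|h|\leq1$. With $\eps=cW^{s+1}\leq1$,
\begin{equation}\label{eq:start}
P(h\chi)\geq3\eps,\qquad\Lip\chi\leq1/\eps,\qquad
\iint|\sigma(T^*_{a,b})|\,dP(a)\,dP(b)\leq\sqrt\Num .
\end{equation}

\emph{Step 2: choice of a scale.} We use the energy increment of the weak regularity lemma \cite{FK}. Fix $0<\delta\leq\eps/2$. Let $e(\ell)$ be the infimum of $P((h-\phi)^2)$ over the $\ell$-Lipschitz functions $\phi$ with $|\phi|\leq1$. The function $e$ is nonincreasing, with values in $[0,1]$. So for some integer $0\leq j\leq\delta^{-2}$, the number $\ell=\delta^{-1-j}$ satisfies $e(\ell)-e(\ell/\delta)\leq\delta^2$. Let $\phi$ attain $e(\ell)$ up to $\delta^2$, and put $r=\delta/\ell\geq\delta^{2+\delta^{-2}}$.

If $|\psi|\leq1$ and $\Lip\psi\leq1/r$, the truncations of $\phi\pm\delta\psi$ to $[-1,1]$ compete for $e(\ell/\delta)$. Truncation only brings them closer to $h$. Thus $P((h-\phi\mp\delta\psi)^2)\geq P((h-\phi)^2)-2\delta^2$, and expanding the square gives
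\begin{equation}\label{eq:regular}
|P((h-\phi)\psi)|\leq2\delta .
\end{equation}
Taking $\psi=\chi$ shows that $\theta=(\phi-\eps)_+$ satisfies $P(\theta)\geq\eps$.

\medskip
\emph{Step 3: a signed count of small triangles.} For $0<\beta\leq1$, let
\[
w(x)=r^s+\int e^{-\beta d(x,y)/r}\,dP(y).
\]
Then $w(x)\leq e^{\beta d(x,x')/r}w(x')$ and $P(B(x,3r))\leq Cw(x)$. Put $g(t)=\min(1,(2-t/r)_+)$, $k(x,y,z)=g(\diam\{x,y,z\})$ and $\omega=\theta/w^2$. Define
\[
I=\iiint k(x,y,z)\,\omega(x)\,d\sigma^{\otimes3},\qquad
A=\iiint k(x,y,z)\,\omega(x)\,dP^{\otimes3}.
\]
Note that $w(x)^{-2}\iint k(x,y,z)\,dP(y)\,dP(z)\leq C$.

To bound $I$ from below, we replace $h$ by $\phi$ in the three variables, one after the other. At each stage, the integral over the other two variables is a function bounded by $C$ with Lipschitz constant at most $C/r$. To see this, move the free variable by a distance $t\leq r$. Then $k$ changes by at most $t/r$, and only on triples contained in a ball of radius $3r$ around that variable. On this ball, $w$ is constant up to a factor $C$ and dominates the mass of the ball up to a factor $C$. Also, $\omega$ changes by at most $Ct/(rw^2)$. For $t>r$, boundedness suffices.

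By \eqref{eq:regular}, each replacement therefore costs at most $C\delta$. Where $k>0$, the three values of $\phi$ differ by at most $2r\ell=2\delta$. Where $\omega>0$, we have $\phi\geq\eps$. Consequently,
\begin{equation}\label{eq:lower}
I\geq\eps^3A-C\delta .
\end{equation}

To bound $I$ from above, insert \eqref{eq:three} in its definition. In the third term, replace $\omega(x)$ by $\omega(y)$. Where $k>0$, we have $|\omega(x)-\omega(y)|\leq C(\beta\theta(x)+\delta)/w(x)^2$, so this costs at most $C(\beta A+\delta)$. Now $k(a,b,x)=g(d(a,b))$ whenever $T^*_{a,b}(x)>0$. Hence each of the three resulting terms equals
\[
\iint g(d(a,b))\,\omega(a)\,\sigma(T^*_{a,b})\,d\sigma(a)\,d\sigma(b),
\]
which is at most $r^{-2s}\sqrt\Num$ by \eqref{eq:start}. Take $\beta=c\eps^3$ with $c$ small. Together with \eqref{eq:lower}, we get
\begin{equation}\label{eq:combined}
\tfrac12\eps^3A\leq3r^{-2s}\sqrt\Num+C\delta .
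\end{equation}

\emph{Step 4: a lower bound on $A$.} Let $b(x)=P(B(x,r/2))$, so that $A\geq P(\theta b^2/w^2)$. The integral of $1/b$ over a set of diameter at most $r/2$ is at most $1$. Its integral over a ball of radius $R\geq r$ is therefore at most $C(R/r)^s$. By Fubini's theorem, $P(w/b)\leq C\beta^{-s}$.

By Markov's inequality, $b/w\geq c\eps\beta^s$ outside a set of mass at most $\eps/2$. Since $0\leq\theta\leq1$ and $P(\theta)\geq\eps$, this yields $A\geq c\eps^{3+6s}$, with $c$ independent of $\delta$. Finally, take $\delta=c'\eps^{6+6s}$ with $c'$ small. Then \eqref{eq:combined} gives $\sqrt\Num\geq\delta r^{2s}$. Hence $\log(1/\Num)\leq C\delta^{-3}\leq CW^{-C}$.
\end{proof}

\subsection{The diametral index}

By Corollary \ref{cor:finite}, the diametral index on $\R^k$ is positive under any dependence. Nevertheless, it has no uniform lower bound. Recall that the vectorial Sobol index of \cite{GJKL} is $\E\|\E[Z|X_\uu]-\E Z\|^2/\E\|Z-\E Z\|^2$.

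\begin{theorem}\label{th:diam}
For every $\theta<1$, there are a dimension $k$ and a sequence of codes valued in the ball of radius $2$ of $\R^k$ along which $S^{\{1\}}_{\rm diam}\to0$, while $W$ and the Sobol index of $X_1$ both stay above $\theta$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:diam}]
Take unit vectors $v_g\in\R^V$, $g\in V$, with inner product $1/|V|$ for adjacent vertices and $0$ for other distinct vertices. They exist because this matrix is diagonally dominant. Let $0<t_1\leq1/(10|V|)$ and $t_{l+1}=t_l^5$. For $1\leq l\leq M$, the $l$th \emph{layer} consists of the points $y_{l,g}=(t_lv_g,t_l^2)\in\R^{|V|+1}$.

Let $a=y_{i,g}$, and let $b$ be a point of a layer $j>i$. We also allow $b=0$, with $j=\infty$. For $x=y_{l,g'}$ with $l\notin\{i,j\}$, we claim that
\begin{equation}\label{eq:layers}
\langle x-a,x-b\rangle\leq0\quad\Longleftrightarrow\quad i<l<j\ \text{ and }\ g'\in V_g .
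\end{equation}
If $l<i$, the inner product is positive because $\|a\|,\|b\|<\|x\|/3$. If $l>j$, it is positive because $\langle a,b\rangle\geq t_j^4$ and $\langle x,a+b\rangle\leq t_j^5$. If $i<l<j$, it differs from $\|x\|^2-\langle x,a\rangle$ by at most $t_l^5$, and $t_l^2\leq\|x\|^2\leq2t_l^2$. In this last case, $\langle x,a\rangle\geq t_it_l/|V|\geq3t_l^2$ if $g'\in V_g$, and $\langle x,a\rangle=t_i^2t_l^2$ otherwise. This proves \eqref{eq:layers}.

Let $X_1$ be a fair sign, let $X_2=(l,g)$ be uniform, and put $\xi=X_1\epsilon(g)$. In $\R\times\R^{|V|+1}\times\R^{|V|+1}$, define
\[
Z=(1,y_{l,g},0)\ \text{ if }\xi=1,\qquad Z=(-1,0,y_{l,g})\ \text{ if }\xi=-1 .
\]
Then $P$ is uniform on $2M$ layers, and $\mu-P$ has density $X_1\xi\epsilon(g)$ with respect to $P$.

If the two anchors have the same $\xi$, their diametral ball contains no point of the other side. If they have different $\xi$, orthogonality shows that its trace on each side is given by \eqref{eq:layers} with $b=0$. Suppose that the anchors lie in different layers among the $2M$. By \eqref{eq:layers} and \eqref{eq:davies}, only these two layers contribute to $(\mu-P)(\widetilde B(a,b))$. Hence $\Num\leq M^{-2}+(2M)^{-1}$.

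With a probability bounded below as $M\to\infty$, the anchors are on the same side and at least $M/4$ layers lie between them. Then $1/(8|V|)\leq P(\widetilde B(a,b))\leq1/2$. So the denominator is bounded below, and $S^{\{1\}}_{\rm diam}\to0$.

On the other hand, $\E[\xi|X_1]=q_NX_1$. Thus $W\geq q_N$, and the Sobol index is at least $q_N^2/(1+2t_1^2)$. Both exceed $\theta$ when $N$ is large, and $k=2|V|+3$ does not depend on $M$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For finite-dimensional laws, the ball and lens indices equal $0$ exactly under independence and $1$ exactly under functional dependence. The diametral index does the same for every law on a Riemannian manifold. Beyond this, the three families of \cite{GKLM} are not interchangeable. Only the ball index characterizes independence on every separable Hilbert space. On bounded doubling spaces, a small ball index or a small tie-corrected lens index certifies weak dependence for every code. A small diametral index does not, even in Euclidean space. Since the three indices cost the same number of runs, these results favor the ball index for screening.

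Two questions on lenses remain open. We do not know whether the bound of Theorem \ref{th:lens} can be made polynomial. Also, the law built in Theorem \ref{th:hilbert} has tied distances with positive probability, and we do not know whether a Hilbert space example without ties exists.

\end{document}
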